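\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\I}{^{\mathrm{I}}}
\newcommand{\II}{^{\mathrm{II}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{protocol}[theorem]{Protocol}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The price of pooling in long-term prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vovk showed that long-term probability forecasts
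  which withstand testing by betting are asymptotically unique.
  This paper asks whether they can be pooled.
  Given several forecasters, an unknown one of whom is ideal,
  can we combine their forecasts into forecasts that withstand betting?
  The Bayes mixture does this when bets look one step ahead.
  We show that no rule does it when they look two steps ahead,
  and we determine how much has to be conceded.
  For finitely many forecasters of the infinite future,
  a bettor's log capital after $N$ steps can be held to $o(\sqrt N)$
  with probability arbitrarily close to one,
  and no specific rate in $o(\sqrt N)$ is attainable.
  If we require probability one, or allow countably many forecasters,
  the same is true for bets of bounded horizon,
  but against unrestricted bets no rule guarantees
  a better exponential rate than ignoring the forecasters.
\end{abstract}

\section{Introduction}

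We consider forecasters who announce, at every step,
a probability measure for the whole future.
They may use outside information,
so today's forecast need not be yesterday's conditioned on the latest observation.
\citet{Vovk:diachronic,Vovk:uniqueness} tests such a forecaster
by letting an opponent, Sceptic, trade at his prices without borrowing.
\citet{Vovk:uniqueness} proves a version of Jeffreys's law:
Sceptic can become infinitely rich at the expense of one of two forecasters
unless their forecasts merge in total variation.

The prototype of this result, the theorem of \citet{Blackwell/Dubins:1962},
is usually applied together with an existence statement.
Given countably many probability measures,
their mixture withstands betting whichever of them is true.
This is the basis of universal prediction \citep{Solomonoff:1978}.
Our question is whether the existence statement also survives
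when forecasts can be revised freely.
Is there a counterpart of the Bayes mixture?

Jeffreys's law suggests that there should be,
since the forecasters who pass our tests end up saying nearly the same thing.
But Sceptic can trade on \emph{revisions},
and forecasts that are close to each other may be revised differently.
The answer turns out to be negative.
Table~\ref{tab:rates} shows the best that can be guaranteed.
Its first column is classical, and the other two are established here,
with matching upper and lower bounds.

\begin{table}[ht]
  \centering
  \begin{tabular}{lccc}
    \hline
    & \multicolumn{3}{c}{horizon of the bets}\\
    & $1$ & $2\le m<\infty$ & unrestricted\\
    \hline
    finitely many forecasters, probability $1-\alpha$
      & $O(1)$ & $o(\sqrt N)$ & $o(\sqrt N)$\\
    finitely many forecasters, probability $1$
      & $O(1)$ & $o(\sqrt N)$ & $N\ln\lvert\Y\rvert$\\
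    countably many, probability $1-\alpha$ or $1$
      & $O(1)$ & $o(\sqrt N)$ & $N\ln\lvert\Y\rvert$\\
    \hline
  \end{tabular}
  \caption{Best guarantees for Sceptic's log capital after $N$ steps against the pool.
    There are at least two forecasters, one of them ideal;
    $\Y$ is the observation space, and $\alpha\in(0,1/2)$.}
  \label{tab:rates}
\end{table}

Section~\ref{sec:price} defines pooling and states the results in the first row.
Section~\ref{sec:universal} deals with the other two rows.
The proofs, which give the pooling rules and Sceptic's strategies explicitly,
are collected in Sect.~\ref{sec:proofs}.
Section~\ref{sec:comparison} discusses earlier work,
and Sect.~\ref{sec:conclusion} lists open questions.

\section{Pooling and its price}
\label{sec:price}

Fix a finite observation space $\Y\supseteq\{0,1\}$ and set $B:=\lvert\Y\rvert$.
The sequence of observations is $y=(y_1,y_2,\dots)$,
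and $x$ denotes a generic element of $\Y^\infty$.
A \emph{forecast} at step $n$ is a Borel probability measure on $\Y^\infty$
concentrated on the sequences that begin with $y_1,\dots,y_{n-1}$.
We write $P(g):=\int g\,\mathrm{d}P$ and $\|P-Q\|:=2\sup_A\lvert P(A)-Q(A)\rvert$.
The forecasters are indexed by a finite or countable set $J$ with $\lvert J\rvert\ge2$.

\begin{protocol}\label{prot:pool}
  \textbf{Pooling protocol:}\\
  \hspace*{1em}$\K_0:=1$\\
  \hspace*{1em}FOR $n=1,2,\dots$:\\
  \hspace*{3em}Each Forecaster $j\in J$ announces a forecast $P^j_n$\\
  \hspace*{3em}Pool announces a forecast $R_n$\\
  \hspace*{3em}IF $n>1$: $\K_{n-1}:=R_n(g_{n-1})$\\
  \hspace*{3em}Sceptic chooses a bounded Borel $g_n:\Y^\infty\to[0,\infty)$
    with $R_n(g_n)=\K_{n-1}$\\
  \hspace*{3em}Reality announces $y_n\in\Y$.
\end{protocol}

The function $g_n$ is the payoff of Sceptic's portfolio, cash included.
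He buys it at the prices $R_n$ and sells it at the prices $R_{n+1}$.
A \emph{ticket} for an event $A$ is the payoff $1_A$.
Sceptic is \emph{finitary} if each $g_n$ depends on finitely many coordinates;
these are the portfolios of \citet{Vovk:uniqueness} that cannot lead to debt.
He has \emph{horizon $m$} if $g_n(x)$ depends only on $x_n,\dots,x_{n+m-1}$.

A \emph{pooling rule} gives $R_n$ as a Borel function
of $(P^j_k)_{j\in J,\,k\le n}$ and $y_1,\dots,y_{n-1}$.
It does not see the bets,
since its forecasts are meant to stand up to all testers and not to a particular one.

A \emph{scenario} is a probability space with a filtration $(\F_n)$,
carrying random forecasts and observations
such that $P^j_n$ and $y_1,\dots,y_{n-1}$ are $\F_n$-measurable.
Sceptic's move $g_n$ is required to be measurable
with respect to the product of $\F_n$ and the Borel $\sigma$-algebra.
Forecaster $i$ is \emph{ideal} if, for all $n$,
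$P^i_n$ is the conditional distribution of $y$ given $\F_n$.
(The term is taken from \citealp{Gneiting/Ranjan:2013};
this is the measure-theoretic picture of \citealp[Sect.~4]{Vovk:diachronic}.)
Nothing is assumed about the other forecasters.
Against an ideal forecaster Sceptic's capital is a nonnegative martingale,
and so it is bounded almost surely.
We would like Pool to inherit this property.

\begin{example}\label{ex:Bayes}
  Let $\ell^j_n$ be the product over $k<n$ of the probabilities $P^j_k(x_k=y_k)$,
  and let $\pi_j>0$ sum to $1$.
  The \emph{Bayes mixture} is $R_n\propto\sum_j\pi_j\ell^j_nP^j_n$.
  If Forecaster $i$ is ideal and Sceptic has horizon $1$,
  then $\K_N\sum_j\pi_j\ell^j_{N+1}/\ell^i_{N+1}$
  is a nonnegative supermartingale that dominates $\pi_i\K_N$.
  So $\K_N$ is bounded almost surely.
\end{example}

Our first result says that at horizon $2$ no rule has this property.

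\begin{theorem}\label{thm:lower}
  Let $J=\{\mathrm{I},\mathrm{II}\}$, $\eta\in(0,1/2)$,
  and let $a_N>0$ satisfy $a_N=o(\sqrt N)$.
  There are two scenarios, each with an ideal forecaster,
  such that for every pooling rule, in at least one of them
  a Sceptic of horizon $2$ achieves
  \[
    \limsup_{N\to\infty}\frac{\ln\K_N}{a_N}=\infty
  \]
  with probability at least $1/2-\eta$.
\end{theorem}

Our lower bounds extend to larger $J$ by duplicating a forecaster.
The main positive result says that the rate in Theorem~\ref{thm:lower} is exact,
and that it remains so when Sceptic may bet on the infinite future.

\begin{theorem}\label{thm:upper}
  Let $J$ be finite and $\alpha\in(0,1)$.
  There is a pooling rule with the following property.
  In every scenario with an ideal Forecaster $i$
  there is an event $G$ of probability at least $1-\alpha$ such that
  \begin{itemize}
  \item
    $\|R_n-P^i_n\|\to0$ almost surely on $G$;
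  \item
    for every Sceptic, $\ln^+\K_N=o(\sqrt N)$ almost surely on $G$.
  \end{itemize}
\end{theorem}

The Bayes mixture is far from achieving this:
with two forecasters it can let Sceptic's capital reach the order $B^N$
infinitely often with probability one (Remark~\ref{rem:Bayes}).
Our rule is based on vetoes instead of averaging.
It raises the probability of a sequence
only about as fast as \emph{every} forecaster not yet discredited raises it.

\section{Almost sure and universal pooling}
\label{sec:universal}

Example~\ref{ex:Bayes} works with probability one and for countably many forecasters,
whereas Theorem~\ref{thm:upper} has neither feature.
Both can be recovered when the horizon is bounded.

\begin{theorem}\label{thm:bounded}
  Let $J$ be finite or countable and $m\ge2$.
  There is a pooling rule such that, in every scenario with an ideal forecaster,
  every Sceptic of horizon $m$ has $\ln^+\K_N=o(\sqrt N)$ almost surely.
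\end{theorem}

Without a bound on the horizon, neither can be recovered.
The benchmark now is the rule that ignores the forecasters
and declares the future observations independent and uniform.
It satisfies $R_{n+1}\le BR_n$, and so $\K_N\le B^N$.
Let us say that Sceptic \emph{attains the full rate} if
\[
  \limsup_{N\to\infty}\frac{\ln\K_N}{N}\ge\ln B.
\]

\begin{theorem}\label{thm:collapse}
  For every pooling rule there is a scenario with an ideal forecaster
  in which a finitary Sceptic attains the full rate with positive probability.
  If $J$ is infinite, this probability can be made arbitrarily close to $1$.
\end{theorem}

Thus there is no universal long-term forecaster.
Moreover, for two forecasters the guarantee of Theorem~\ref{thm:upper}
is available for every $\alpha>0$ and is lost completely at $\alpha=0$.

\begin{remark}
  In the proofs of Theorems~\ref{thm:lower} and~\ref{thm:collapse}
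  Sceptic knows in advance some coin tosses used only by the non-ideal forecasters.
  Given the pooling rule, Fubini's theorem lets us fix the values of these coin tosses
  without decreasing the probability of Sceptic's success.
  The ideal forecaster stays ideal,
  and Sceptic's moves become functions of the announced forecasts and observations.
  So Sceptic needs no private information.
\end{remark}

\section{Proofs}
\label{sec:proofs}

We use three standard facts (see, e.g., \citealp[Chap.~7]{Shiryaev:2019}).
\emph{Ville's inequality}:
a nonnegative supermartingale starting from $1$
ever reaches $1/\alpha$ with probability at most $\alpha$.
\emph{L\'evy's zero--one law}:
$\PP(A\mid\F_n)\to1_A$ almost surely for $A\in\sigma(\bigcup_n\F_n)$.
The \emph{conditional Borel--Cantelli lemma}:
almost surely, infinitely many of the events $A_n\in\F_{n+1}$ occur
if and only if $\sum_n\PP(A_n\mid\F_n)=\infty$.
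Notation introduced in a subsection is local to it.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{subsec:lower}

The ideal forecaster will report the result of a poll.
The other one will report the same poll
with one answer replaced by a coin tossed in advance.
Pool cannot tell who copies whom.
If it follows the reports, its revision is correlated with the coin,
and if it does not, its forecast is inaccurate.

Choose $0=k_0<k_1<\cdots$ such that $a_{2k_s}\le4^{-s}\sqrt{k_s}$ for $s\ge1$,
and set $M_k:=\lceil2^s\sqrt{k_s}/\eta\rceil$ for $k_{s-1}<k\le k_s$.
The sequence $M_k$ is nondecreasing, and
\begin{equation}\label{eq:M}
  \sum_k M_k^{-2}\le\eta^2,
  \qquad
  \sum_{k\le k_s}M_k^{-1}\ge\frac{k_s}{M_{k_s}}\ge\eta\,2^{s-1}a_{2k_s}.
\end{equation}

\paragraph{The scenarios.}
Round $k$ consists of steps $2k-1$ and $2k$, and different rounds are independent.
We describe one round, dropping $k$ from the notation.
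Let $\sigma\I,\sigma\II,\xi_2,\dots,\xi_M$ be independent uniform signs, and set
\[
  p^j:=\frac12+\frac{\sigma^j+\xi_2+\dots+\xi_M}{4M}\quad(j\in J),
  \qquad
  \bar p:=\frac{p\I+p\II}{2}.
\]
We always have $y_{2k-1}=0$ and $y_{2k}\in\{0,1\}$.
Given the signs, $y_{2k}=1$ with probability $p\I$, $p\II$, or $\bar p$.
This defines three measures $\PP\I$, $\PP\II$, $\bar\PP$ on the same space.

Forecaster $j$ says that the odd observations are $0$
and the future even ones are independent fair bits,
except that at step $2k$ he gives $y_{2k}=1$ probability $p^j$.
Scenario I has the measure $\PP\I$,
and its filtration reveals, besides the observations,
$\sigma\II$ at step $2k-1$ and the other signs at step $2k$.
Since $p\I$ does not involve $\sigma\II$, Forecaster I is ideal.
Scenario II is symmetric.

We have $\lvert p^j-\bar p\rvert\le1/(4M)$ and $\bar p(1-\bar p)\ge3/16$.
So the Kullback--Leibler divergence of $\PP^j$ from $\bar\PP$
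is at most $\sum_k1/(3M_k^2)$,
and Pinsker's inequality and \eqref{eq:M} give
\begin{equation}\label{eq:close}
  \lvert\PP^j(A)-\bar\PP(A)\rvert\le\eta
  \quad\text{for all events $A$.}
\end{equation}

\paragraph{The bets.}
Let $r_0$ and $r_1$ be Pool's probabilities of $y_{2k}=1$ at steps $2k-1$ and $2k$.
In scenario I Sceptic multiplies his capital over the round by $1+\lambda X\I$,
where $\lambda:=2^{-13}$ and
\[
  X\I:=\sigma\II(r_1-r_0)+3(\tfrac12-r_0)(y_{2k}-r_0)+3(p\I-r_1)(y_{2k}-r_1).
\]
The three terms are gains from tickets for $\{x_{2k}=1\}$:
bought at the first step and sold at the second,
bought at the first step and kept,
and bought at the second step.
As $\lvert X\I\rvert\le6$ whatever the prices and the outcome,
this is a legal strategy of horizon $2$.
Define $X\II$ symmetrically.
The resulting capitals $\K\I_N$ and $\K\II_N$ are defined on our common space.

Let $\E$ be the $\bar\PP$-expectation given the earlier rounds.
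Given those rounds, $r_0$ is a constant and $r_1$ is a function of $(p\I,p\II)$.
Set
\[
  u:=\bar p-\tfrac12,\quad
  e:=r_1-\bar p,\quad
  b:=r_0-\tfrac12,\quad
  W:=\frac1M+b^2+\E e^2,
\]
and let $\chi$ be the indicator of $p\I=p\II$, that is, of $\sigma\I=\sigma\II$.
Given $\chi=1$, the signs $\sigma\I,\xi_2,\dots,\xi_M$ are still independent and uniform,
and their average is $4u$.
Hence $\E(\sigma\I+\sigma\II\mid p\I,p\II)=8u\chi$ and $\E(u^2\chi)=1/(32M)$.
Using $8u(u+e)\ge4u^2-4e^2$, we obtain
\[
  \E(X\I+X\II)
  =\E\bigl(8u(u+e)\chi\bigr)+6b^2+6\,\E e^2
  \ge\frac1{8M}+6b^2+2\,\E e^2
  \ge\frac W8.
\]
Also $\lvert X^j\rvert\le4\lvert e\rvert+4\lvert b\rvert+\lvert u\rvert+3/(4M)$
and $\E u^2\le1/(16M)$, so that $\E(X^j)^2\le64W$.
Since $(1+t)^{-2}\le1-2t+8t^2$ for $t\ge-1/2$,
\[
  \E\frac1{(1+\lambda X\I)(1+\lambda X\II)}
  \le\frac12\sum_j\E(1+\lambda X^j)^{-2}
  \le1-\frac{\lambda W}8+512\lambda^2W
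  \le\exp\Bigl(-\frac{2^{-17}}M\Bigr).
\]
Therefore $\exp(2^{-17}\sum_{l\le k}M_l^{-1})/(\K\I_{2k}\K\II_{2k})$
is a nonnegative $\bar\PP$-supermartingale, and it is bounded almost surely.
By \eqref{eq:M}, $(\ln\K\I_N+\ln\K\II_N)/a_N\to\infty$ along $N=2k_s$,
$\bar\PP$-almost surely.
So for some $j$ the event $\limsup_N(\ln\K^j_N)/a_N=\infty$
has $\bar\PP$-probability at least $1/2$.
It remains to apply \eqref{eq:close}.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{subsec:upper}

Pool will run its own tests and drop the forecasters who fail them.
We need more from these tests than merging:
they must control how the likelihood ratios between the survivors are revised.

\subsubsection*{Tests for a pair of forecasters}

Consider two forecasters, with forecasts $P_n$ and $Q_n$.
Let $\theta_n(x)$ be the limit of $P_n(A)/(P_n+Q_n)(A)$
as $A$ runs through the cylinders determined by longer and longer prefixes of $x$,
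and set $\theta_n(x):=1/2$ where this is undefined.
By martingale convergence, $\theta_n$ is a version of $\mathrm{d}P_n/\mathrm{d}(P_n+Q_n)$.
Set
\[
  \phi_n(C):=\bigl(1-P_n(C)/4\bigr)\bigl(1+Q_n(C)\bigr).
\]
Define the \emph{blacklist} $C_n\subseteq\Y^\infty$ as follows, starting from $C_0:=\emptyset$.
If $\phi_n(C_{n-1})\ge5/4$, there is a \emph{reset} at step $n$,
and $C_n:=\{\theta_n>4/5\}$.
Otherwise $C_n:=C_{n-1}\cup\{\theta_n>4/5\}$.

A \emph{test} chooses at each step $n$, measurably in the forecasts and observations so far,
Borel functions $f_n,h_n:\Y^\infty\to[1/2,\infty]$
with $P_n(f_n)<\infty$ and $Q_n(h_n)<\infty$ (where $0\cdot\infty:=0$).
Its two \emph{capitals} are $\prod_{n\le N}P_{n+1}(f_n)/P_n(f_n)$
and $\prod_{n\le N}Q_{n+1}(h_n)/Q_n(h_n)$.

\begin{lemma}\label{lem:tests}
  There is a countable family of tests such that,
  on any play on which each of their capitals is bounded,
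  \begin{enumerate}
  \item[(a)] $\|P_n-Q_n\|\to0$;
  \item[(b)] $\sum_n d_n<\infty$, where
    $d_n:=(P_{n+1}+Q_{n+1})\bigl((\theta_{n+1}-\theta_n)^2\bigr)$;
  \item[(c)] there are finitely many resets.
  \end{enumerate}
\end{lemma}

\begin{proof}
  In each part $\Pi_N$ is the product of the two capitals of the test in question.

  (a) This is the Jeffreys's law of \citet{Vovk:uniqueness};
  we include an argument that allows zero probabilities.
  Use one test for each rational $\epsilon\in(0,1)$.
  It chooses $f_n=h_n=1$ until there is an event $A$, depending on finitely many coordinates,
  with $P_n(A)-Q_n(A)>\epsilon$.
  It then takes the first such $A$ in a fixed enumeration,
  holds $1-\frac\epsilon2(1_A-P_n(A))$ and $1+\frac\epsilon2(1_A-Q_n(A))$
  until $A$ is decided, and starts again.
  Each such episode multiplies $\Pi_N$ by at least $1+\epsilon^2/4$,
  so there are finitely many of them.
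  Events of this kind approximate all Borel sets under $P_n+Q_n$,
  and so $\limsup_n\|P_n-Q_n\|\le2\epsilon$.

  (b) Take $f_n:=1+\sqrt{(1-\theta_n)/\theta_n}$
  and $h_n:=1+\sqrt{\theta_n/(1-\theta_n)}$.
  Then $P_n(f_n)=Q_n(h_n)=1+H_n$,
  where $H_n:=(P_n+Q_n)(\sqrt{\theta_n(1-\theta_n)})\in[0,1]$ is the Hellinger integral.
  Write $\theta:=\theta_n$, $\theta':=\theta_{n+1}$, $\nu:=P_{n+1}+Q_{n+1}$, and
  \[
    U:=\theta'\sqrt{(1-\theta)/\theta},
    \qquad
    U':=(1-\theta')\sqrt{\theta/(1-\theta)}.
  \]
  Then $P_{n+1}(f_n)=1+\nu(U)$ and $Q_{n+1}(h_n)=1+\nu(U')$.
  These are finite by assumption,
  so $\theta'=\theta$ holds $\nu$-a.e.\ on $\{\theta\in\{0,1\}\}$,
  and $UU'=\theta'(1-\theta')$ holds $\nu$-a.e.
  Where $0<\theta<1$,
  \[
    \bigl(\sqrt U-\sqrt{U'}\bigr)^2
    =\frac{\bigl(\sqrt{\theta'(1-\theta)}-\sqrt{(1-\theta')\theta}\bigr)^2}
      {\sqrt{\theta(1-\theta)}}
    \ge2(\theta'-\theta)^2,
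  \]
  because $\sqrt{\theta'(1-\theta)}+\sqrt{(1-\theta')\theta}\le1$.
  Hence $\nu(U)+\nu(U')\ge2H_{n+1}+2d_n$.
  By the Cauchy--Schwarz inequality, $\nu(U)\nu(U')\ge H_{n+1}^2$.
  So
  \[
    P_{n+1}(f_n)\,Q_{n+1}(h_n)\ge(1+H_{n+1})^2+2d_n\ge(1+H_{n+1})^2(1+d_n/2),
  \]
  and telescoping gives $\Pi_N\ge\frac14\prod_{n\le N}(1+d_n/2)$.

  (c) Take $f_n:=1-\frac14 1_{C_n}$ and $h_n:=1+1_{C_n}$.
  Since $\phi_1(C_0)=1$,
  \[
    \Pi_N=\phi_{N+1}(C_N)\prod_{n\le N}\frac{\phi_n(C_{n-1})}{\phi_n(C_n)}.
  \]
  If $A\subseteq\{\theta_n>4/5\}$ is disjoint from $C$,
  then $Q_n(A)\le P_n(A)/4$, and
  \[
    \phi_n(C\cup A)\le\phi_n(C)\bigl(1-P_n(A)/4\bigr)\bigl(1+Q_n(A)\bigr)\le\phi_n(C).
  \]
  So every ratio in the product is at least $1$.
  At a reset it is at least $5/4$, since then $\phi_n(C_n)\le\phi_n(\emptyset)=1$.
  Finally, $\phi_{N+1}(C_N)\ge3/4$.
\end{proof}

\subsubsection*{The pooling rule}

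Run these tests for all ordered pairs $(j,k)$ of distinct forecasters,
writing $\theta^{jk}_n$ and $C^{jk}_n$ for the densities and blacklists.
Note that $\theta^{kj}_n=1-\theta^{jk}_n$,
and set $\theta^{jj}_n:=1/2$ and $\theta^{jk}_0:=1/2$.
Let $L^j_N$ be a convex combination, with fixed positive weights,
of all the capitals earned against Forecaster $j$.
Let $J_n$ be the set of $j$ such that $L^j_N<1/\alpha$ for all $N<n$
(or a fixed singleton if there are no such $j$).
Order $J$ and define
\[
  \ell_n:=\min J_n,
  \qquad
  Q_n:=P^{\ell_n}_n,
  \qquad
  Z_n:=\Y^\infty\setminus\bigcup_{j,k\in J_n,\ j\ne k}C^{jk}_n.
\]
On $Z_n$ we have $\theta^{jk}_n\in[1/5,4/5]$ for all $j,k\in J_n$.

The rule is Algorithm~\ref{alg:veto}.
It follows the leader $Q_n$ but discounts each sequence $x$ by a debt $D_n(x)$.
The debt grows by $V_n(x)$ when the survivors disagree about how to revise $x$.
An amount $t_n$ of debt is forgiven for all $x$ when too many sequences are in debt.
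The total forgiven, $\Gamma_n$, will bound Sceptic's log capital up to a constant.

\begin{algorithm}[ht]
  \caption{Pooling with vetoes}
  \label{alg:veto}
  \begin{algorithmic}[1]
    \State $D_0:=0$ (a function on $\Y^\infty$) and $\Gamma_0:=0$
    \For{$n=1,2,\dots$}
      \State Read the forecasts and compute $J_n$, $\ell_n$, $Q_n$, $Z_n$
      \State $V_n:=7\cdot1_{Z_n}\max_{j\in J_n}
        \lvert\theta^{j\ell_n}_n-\theta^{j\ell_n}_{n-1}\rvert$
      \State $t_n:=\min\{t\ge0:Q_n(D_{n-1}+V_n>t)\le(\Gamma_{n-1}+t)/\sqrt n\}$
      \State $D_n:=(D_{n-1}+V_n-t_n)^+$ and $\Gamma_n:=\Gamma_{n-1}+t_n$
      \State $w_n:=1_{Z_n}e^{-D_n}$ and $z_n:=Q_n(w_n)$
      \State Announce $R_n:=w_nQ_n/z_n$ (or $R_n:=Q_n$ if $z_n=0$)
    \EndFor
  \end{algorithmic}
\end{algorithm}

The minimum defining $t_n$ exists by right-continuity, and $t_n\le\sqrt n$.
Its definition gives
\begin{equation}\label{eq:quantile}
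  Q_n(D_n>0)\le\frac{\Gamma_n}{\sqrt n},
  \qquad
  Q_n(D_{n-1}+V_n\ge t_n)\ge\frac{\Gamma_n}{\sqrt n}\quad\text{if $t_n>0$}.
\end{equation}

\subsubsection*{Analysis of the rule}

Let Forecaster $i$ be ideal and write $P_n:=P^i_n$.
Then $L^i_N$ is a nonnegative martingale with respect to $(\F_{N+1})$,
so the event $G:=\{L^i_N<1/\alpha\text{ for all }N\}$ has probability at least $1-\alpha$.
On $G$ the sets $J_n$ are eventually equal to a set $J_\infty\ni i$,
and the conclusions of Lemma~\ref{lem:tests} hold for all pairs in $J_\infty$.
In particular, $\|P_n-Q_n\|\to0$,
and from some step on $\ell_n$ is constant and $Z_{n+1}\subseteq Z_n$.
The four claims below hold almost surely on $G$.

\paragraph{Claim 1: $P_n(Z_n)\to1$.}
Let $j,k\in J_\infty$, and suppose that $y\in C^{jk}_s$
for some $s$ after the last reset of this pair.
By L\'evy's zero--one law, $P_n(C^{jk}_s)=\PP(y\in C^{jk}_s\mid\F_n)\to1$.
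The blacklist only grows after step $s$,
so by Lemma~\ref{lem:tests}(a) both $P^j_n(C^{jk}_{n-1})$ and $P^k_n(C^{jk}_{n-1})$ tend to $1$.
Then $\phi_n(C^{jk}_{n-1})\to3/2$, which forces another reset, a contradiction.
So the event $\{y\in Z_t\text{ for all }t\ge s\}$ occurs for some $s$.
Its conditional probability given $\F_n$ tends to $1$
and is at most $P_n(Z_n)$ for $n\ge s$.

\paragraph{Claim 2: $\sum_nV_n(y)^2<\infty$.}
On $Z_n$ we have $P_n\le4Q_n$, and so
\[
  \E\bigl(V_n(y)^2\mid\F_n\bigr)=P_n(V_n^2)
  \le196\sum_{j\in J_n}Q_n\bigl((\theta^{j\ell_n}_n-\theta^{j\ell_n}_{n-1})^2\bigr).
\]
This is summable by Lemma~\ref{lem:tests}(b).
The claim follows because, for each integer $c\ge1$,
the sum of $V_n(y)^2$ over those $n$ for which $\sum_{s\le n}P_s(V_s^2)\le c$
has expectation at most $c$.

\paragraph{Claim 3: $\Gamma_N=o(\sqrt N)$.}
Fix an integer $c\ge1$, let $E_c:=\{\sum_nV_n(y)^2\le c\}$, and set
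\[
  X_n:=t_n\,1_{\{D_{n-1}(y)+V_n(y)\ge t_n\}}\,1_{E_c},
  \qquad
  S_N:=\sum_{n\le N}\E(X_n\mid\F_n).
\]
Since $D_n=D_{n-1}+V_n-\min(t_n,D_{n-1}+V_n)$ and $D_N\ge0$,
\begin{equation}\label{eq:debt}
  \sum_{n\le N}X_n\le1_{E_c}\sum_{n\le N}V_n(y).
\end{equation}
The $X_n$ are bounded but not adapted, and we use the dual form of Doob's inequality.
From $S_N^2\le2\sum_{n\le N}S_n\E(X_n\mid\F_n)$ we get
$\E S_N^2\le2\,\E(S_N\sum_{n\le N}X_n)$,
and so $\E S_N^2\le4\,\E(\sum_{n\le N}X_n)^2$.
Hardy's inequality $\sum_N(N^{-1}\sum_{n\le N}v_n)^2\le4\sum_nv_n^2$
and \eqref{eq:debt} now give $\E\sum_NS_N^2/N^2\le16c$.
As $S_N$ is nondecreasing,
\[
  \frac{S_N^2}N\le\sum_{n\ge N}\frac{S_n^2}{n^2}\to0
  \quad\text{almost surely}.
\]

By \eqref{eq:quantile},
\[
  \E(X_n\mid\F_n)
  \ge t_n\Bigl(\frac{\Gamma_n}{\sqrt n}-\|P_n-Q_n\|-\bigl(1-\PP(E_c\mid\F_n)\bigr)\Bigr).
\]
On $G\cap E_c$ the two subtracted terms tend to $0$ almost surely.
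So, for any $\epsilon>0$, we have $t_n\le(2/\epsilon)\E(X_n\mid\F_n)$
for all large $n$ with $\Gamma_n>\epsilon\sqrt n$.
Summing over the steps after the last $n\le N$ with $\Gamma_n\le\epsilon\sqrt n$ gives
\[
  \Gamma_N\le\epsilon\sqrt N+2S_N/\epsilon+O(1).
\]
This proves the claim on $G\cap E_c$, and by Claim~2 on $G$.

\medskip
Claims 1 and 3 and \eqref{eq:quantile} imply $Q_n(w_n\ne1)\to0$.
Hence $z_n\to1$ and $\|R_n-Q_n\|\to0$,
which gives the first assertion of the theorem.
The second follows from Claim 3 and the next claim.

\paragraph{Claim 4: $\ln\K_N\le\Gamma_{N+1}+O(1)$ for every Sceptic.}
If $i\in J_n$, let $b_n:=w_n(1-\theta^{i\ell_n}_n)/\theta^{i\ell_n}_n$ on $Z_n$
and $b_n:=0$ elsewhere, so that $w_nQ_n=b_nP_n$.
If $i\notin J_n$, let $b_n:=0$.
The function $\ln((1-\theta)/\theta)$ is $7$-Lipschitz on $[1/5,4/5]$.
So on $G$, for large $n$, at each point of $Z_{n+1}\subseteq Z_n$ we have
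\[
  \ln b_{n+1}-\ln b_n\le D_n-D_{n+1}+V_{n+1}\le t_{n+1}.
\]
Hence $b_{n+1}\le e^{t_{n+1}}b_n$ on the whole of $\Y^\infty$.

Let $\mu_n:=P_{n+1}(g_nb_n)/P_n(g_nb_n)$,
with $\mu_n:=1$ if the denominator vanishes
(the numerator then vanishes almost surely).
As Forecaster $i$ is ideal, $\E(\mu_n\mid\F_n)=1$.
So, almost surely, $\sup_N\prod_{n=s}^N\mu_n<\infty$ for all $s$.
On $G$, for large $n$,
\[
  z_{n+1}\K_n=P_{n+1}(g_nb_{n+1})
  \le e^{t_{n+1}}\mu_nP_n(g_nb_n)
  =e^{t_{n+1}}\mu_n\,z_n\K_{n-1}.
\]
Iterating this inequality and using $z_n\to1$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:bounded}}
\label{subsec:bounded}

Assume $J\subseteq\{1,2,\dots\}$ and let Forecaster $i$ be ideal.
Let $p^j_n$ be the distribution of $(x_n,\dots,x_{n+m-1})$ under $P^j_n$.
For distributions on $\Y^m$, let $h(p,q)$ be the Euclidean distance
between $\sqrt p$ and $\sqrt q$.
We start from $m$ interleaved Bayes mixtures,
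as in \citet{Weinberger/Ordentlich:2002}.
Define weights summing to $1$ over $j$ by
\[
  w^j_n\propto4^{-j}\prod_{k<n,\ k\equiv n\ (\mathrm{mod}\ m)}p^j_k(y_k,\dots,y_{k+m-1})
\]
(omitting the products if all of them vanish).
Let $Q_n:=\sum_jw^j_nP^j_n$, $q_n:=\sum_jw^j_np^j_n$, and
\[
  v_n:=\sum_jw^j_nh(p^j_n,q_n)^2\le2,
  \qquad
  \delta_n:=h(p^i_n,q_n).
\]

\begin{lemma}\label{lem:mixture}
  Almost surely, $\sum_nv_n<\infty$ and $\delta_n^2=O(v_n)$.
\end{lemma}

\begin{proof}
  Let $\Lambda^j_n$ be the product in $w^j_n$ divided by the product in $w^i_n$.
  Then
  \[
    \E\Bigl(\sqrt{\Lambda^j_{n+m}}\Bigm|\F_n\Bigr)
    =\sqrt{\Lambda^j_n}\,\bigl(1-h(p^j_n,p^i_n)^2/2\bigr),
  \]
  so $\E\sum_n\sqrt{\Lambda^j_n}\,h(p^j_n,p^i_n)^2\le2m$.
  We have $w^j_n\le\sqrt{w^j_n}\le2^{i-j}\sqrt{\Lambda^j_n}$.
  By the triangle inequality and the convexity of $h^2$,
  $v_n\le4\sum_jw^j_nh(p^j_n,p^i_n)^2$.
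  Hence $\E\sum_nv_n<\infty$.
  Finally, $\delta_n^2\le v_n/w^i_n$,
  and $1/w^i_n=\sum_j4^{i-j}\Lambda^j_n$ is a nonnegative supermartingale
  along each residue class modulo $m$.
\end{proof}

Closeness in $h$ does not stop Sceptic from exploiting revisions of very small probabilities,
so we add a cushion to them.
For $2^r\le n<2^{r+1}$, where $r=0,1,\dots$, set
\[
  \epsilon_n:=2^{-r/2}\Bigl(2^{-r}+\sum_{k=2^r}^nv_k\Bigr)^{1/2}\in[2^{-r},2],
  \qquad
  \rho_n:=\max(1,\epsilon_{n+1}/\epsilon_n).
\]
Let $Q^{(k)}_n$ agree with $Q_n$ on the coordinates before $x_{n+k}$
and make the remaining ones independent and uniform.
The pooling rule is
\[
  R_n:=\frac{Q_n+\epsilon_n\sum_{k=0}^{m-1}Q^{(k)}_n}{1+m\epsilon_n}.
\]

Let $g=g_n$ be a move of horizon $m$.
If $g=0$, Sceptic's capital is $0$ from then on,
because each $R_n$ gives all values of $(x_n,\dots,x_{n+m-1})$ positive probability.
So assume $g\ne0$.
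Let $g^{(k)}$ be the average of $g$ over its last $m-k$ arguments,
and let $f:=g+\epsilon_n\sum_{k=1}^{m-1}g^{(k)}$.
We will bound the ratio $\K_n/\K_{n-1}=R_{n+1}(g)/R_n(g)$,
so we may rescale $g$ to make $\max f=1$.
Then $1\le2m\max g\le2mB^mg^{(0)}$,
which means that $\epsilon_ng^{(0)}\ge2\kappa_n$ for $\kappa_n:=\epsilon_n/(4mB^m)$.
Since $Q^{(k)}_n(g)=Q_n(g^{(k)})$ and $Q^{(k)}_{n+1}(g)=Q_{n+1}(g^{(k+1)})$,
\[
  R_n(g)=\frac{Q_n(f)+\epsilon_ng^{(0)}}{1+m\epsilon_n}
  \ge\frac{Q_n(f)+2\kappa_n}{1+m\epsilon_n},
  \qquad
  R_{n+1}(g)\le\rho_nQ_{n+1}(f).
\]

For $s\in\{n,n+1\}$, Minkowski's inequality gives
$\lvert\sqrt{Q_s(f)}-\sqrt{P^i_s(f)}\rvert\le\delta_s$.
Together with $(\sqrt a+\delta)^2\le(a+\kappa)(1+\delta^2/\kappa)$, this yields
\begin{align*}
  Q_{n+1}(f)&\le P^i_{n+1}(f+\kappa_n)\,(1+\delta_{n+1}^2/\kappa_n),\\
  P^i_n(f+\kappa_n)&\le(Q_n(f)+2\kappa_n)\,(1+\delta_n^2/\kappa_n).
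\end{align*}
Using also $1/\kappa_n\le\rho_n/\kappa_{n+1}$, we obtain
\[
  \frac{\K_n}{\K_{n-1}}
  \le(1+m\epsilon_n)\,\rho_n^2
  \Bigl(1+\frac{\delta_n^2}{\kappa_n}\Bigr)
  \Bigl(1+\frac{\delta_{n+1}^2}{\kappa_{n+1}}\Bigr)
  \frac{P^i_{n+1}(f+\kappa_n)}{P^i_n(f+\kappa_n)}.
\]
The running product of the last factors (taken to be $1$ when $g=0$)
is a nonnegative martingale.
So, by Lemma~\ref{lem:mixture}, almost surely
\[
  \ln^+\K_N=O\Bigl(1+\sum_{n\le N+1}\bigl(\epsilon_n+v_n/\epsilon_n+\ln\rho_n\bigr)\Bigr).
\]
Let $s_r:=2^{-r}+\sum_{2^r\le n<2^{r+1}}v_n$, which tends to $0$.
Over the block $2^r\le n<2^{r+1}$,
the $\epsilon_n$ sum to at most $2^{r/2}\sqrt{s_r}$,
and the $v_n/\epsilon_n$ sum to at most twice that bound.
The $\ln\rho_n$ sum to $O(r+1)$, as $\epsilon_n$ is nondecreasing within the block.
Summing over $r\le\log_2(N+1)$ gives $o(\sqrt N)$.

\subsection{Proof of Theorem~\ref{thm:collapse}}
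\label{subsec:collapse}

The forecasters will agree that if a rare event happens,
a particular long word is likely to follow, but they will name different words.
If Pool raises the price of a wrong word, Sceptic profits from the revision.
If it raises none, he profits when the rare event happens.

\paragraph{The scenarios.}
Fix a pooling rule and an integer $d\ge2$.
Forecasters are indexed by eventually constant sequences
$z=(z_1,z_2,\dots)$ with values in $\{1,\dots,d\}$.
For the first assertion we take $d=2$ and only the two constant sequences.
For the second we identify $J$ with the set of all such sequences.

Round $k$ starts at step $n=n_k$ and ends at step $n+k+T$, where $T:=kn$.
Here $n_1:=1$ and the rounds are consecutive, so $n_k\ge k$.
The last $T$ observations of the round form its \emph{block}.
The round has a \emph{level} $l_k\le k$, defined below.
It is a \emph{hit} if $y_{n+1}=\dots=y_{n+l_k}=0$.

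For each round draw independent uniform words $u^1,\dots,u^d\in\Y^T$.
In scenario $z$, the word $u^{z_k}$ is \emph{true} and the others are \emph{false}.
The observations of the round are independent and uniform,
except that after a hit the block is drawn from the equal mixture
of the uniform distribution and the point mass at the true word.
The filtration reveals, besides the observations,
the false words at step $n$ and the true word at step $n+1$.

Let $A^c\subseteq\Y^\infty$ be the event that the round is a hit and its block is $u^c$.
The index $c$ is \emph{raised} in this round if $R_{n+1}(A^c)>B^{3n-T}$.
The round is \emph{quiet} if no index is raised.
The level $l_k$ is $1$ plus the number of earlier rounds that were not quiet.

Until its true word is revealed, the observations of a round
are conditionally independent and uniform, whatever its level.
So the conditional distribution of the future in scenario $z$
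does not depend on Pool's later moves.
At step $n$ it is uniform.
At the other steps of the round it is determined by $l_k$, $u^{z_k}$,
and the observations so far.
Forecaster $z$ announces the forecast given by this recipe in all scenarios,
and he is ideal in scenario $z$.

All forecasts, including Pool's, are now functions
of the \emph{record} of words and observations,
and these functions do not depend on the scenario.
Let $\PP_z$ be the distribution of the record in scenario $z$.
Let $G_c$ be the event that there are finitely many hits
and the set of indices raised infinitely often is exactly $\{c\}$.
The events $G_1,\dots,G_d$ are disjoint.

\begin{lemma}\label{lem:full}
  In scenario $z$, a finitary Sceptic attains the full rate
  almost surely outside $G_{c}$, where $c:=\lim_kz_k$.
\end{lemma}

\begin{proof}
  Sceptic allots $2^{-k}$ of his initial capital to round $k$
  and keeps all proceeds in cash.
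  He makes two kinds of bets, each costing at most $2^{-k-1}$.

  First, for each false word $u^a$ he buys $2^{-k-1}B^{T-n}/d$ tickets for $A^a$ at step $n$,
  provided $R_n(A^a)\le B^{n-T}$, and sells them at step $n+1$.
  The word $u^a$ is independent of $R_n$ and $l_k$, so $\E R_n(A^a)\le B^{-T}$.
  By Markov's inequality and the Borel--Cantelli lemma,
  the proviso almost surely holds in all late rounds.
  If it holds and $a$ is raised, then $\K_n\ge2^{-k-1}B^{2n}/d\ge B^n/(2d)$.
  So Sceptic attains the full rate if an index other than $c$ is raised infinitely often.

  Second, in a quiet round he buys $2^{-k-1}B^{T-3n}$ tickets for $A^{z_k}$ at step $n+1$
  and keeps them.
  If $A^{z_k}$ occurs, then $\K_N\ge B^{(k-4)n}/2$ for $N:=n+k+T\le(k+2)n$.
  Suppose there are infinitely many hits.
  By the conditional Borel--Cantelli lemma, applied to the filtration $(\F_{n_k+1})$,
  we have $\sum_kB^{-l_k}=\infty$.
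  The rounds that are not quiet have distinct levels,
  so the sum over the quiet rounds also diverges.
  The conditional probability of $A^{z_k}$ is at least $B^{-l_k}/2$.
  By the same lemma, $A^{z_k}$ occurs in infinitely many quiet rounds,
  and Sceptic attains the full rate.

  The only remaining case outside $G_c$ is that there are finitely many hits
  and all late rounds are quiet.
  Then $l_k$ is eventually constant and $\sum_kB^{-l_k}=\infty$,
  so this case has probability $0$.
\end{proof}

Let $O_s$ be the event that none of the rounds $k\ge s$ is a hit.
A round that is not a hit contributes the same factor
to the probability of a finite record in all scenarios,
and all finite records have positive probability.
So on $O_s$ the measure $\PP_{z'}$ has a positive density with respect to $\PP_z$,
namely the likelihood ratio of the first $s-1$ rounds.
This density is $1$ if $z_k=z'_k$ for all $k<s$.

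For the first assertion, write $\PP_1$ and $\PP_2$ for the two constant sequences.
If $\PP_1(G_1)=1$, then $\PP_1(G_1\cap O_s)>0$ for some $s$.
Hence $\PP_2(G_1)>0$, and so $\PP_2(G_2)<1$.
Thus $\PP_c(G_c)<1$ for some $c$, and Lemma~\ref{lem:full} applies.

For the second assertion, suppose that $\PP_z(G_{\lim z})>1/d$ for all $z$.
We construct sequences $z^1,\dots,z^d$ with $\lim z^c=c$ and integers $s_1\le\dots\le s_d$,
starting from $z^1:=(1,1,\dots)$.
Given $z^c$, choose $s_c$ so large that $\PP_{z^c}(G_c\cap O_{s_c})>1/d$.
If $c<d$, let $z^{c+1}$ agree with $z^c$ before round $s_c$ and equal $c+1$ from then on.
Then $z^d$ agrees with each $z^c$ before round $s_c$,
so $\PP_{z^d}(G_c\cap O_{s_c})>1/d$ for $c=1,\dots,d$.
This is impossible for disjoint events.
By Lemma~\ref{lem:full}, in some scenario Sceptic attains the full rate
with probability at least $1-1/d$, and $d$ is arbitrary.

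\begin{remark}\label{rem:Bayes}
  Consider the Bayes mixture of the two constant forecasters with $\pi_1=\pi_2=1/2$.
  At step $n+1$ Forecaster $c$ has weight at least $2^{-k}B^{-n}$
  and gives $A^c$ probability at least $B^{-k}/2$.
  So $R_{n+1}(A^c)\ge B^{-4n}$, and both indices are raised in every round $k>7$.
  By Lemma~\ref{lem:full}, Sceptic attains the full rate almost surely.
\end{remark}

\section{Comparison with known results}
\label{sec:comparison}

\subsection{Merging of opinions}

The closest work is \citet{Vovk:uniqueness},
which supplies the testing protocol and Lemma~\ref{lem:tests}(a).
The test in Lemma~\ref{lem:tests}(b) is a variant
of the square-root likelihood ratio bet used there and in \citet{Vovk:2009};
we add cash to it and rebalance it at every step.
Those papers compare given forecasters and do not ask
whether a combination of long-term forecasts can itself withstand betting.

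If all forecasters update by conditioning on the observations, so does the Bayes mixture.
Every bet against it then reduces to a bet of horizon $1$
\citep[Sect.~3.1]{Vovk:diachronic}, and Example~\ref{ex:Bayes} applies.
This is the setting of \citet{Blackwell/Dubins:1962} and of \citet{Hutter:2009},
who obtains merging in total variation
by selecting one member of a countable family.
Our lower bounds are therefore entirely due to the freedom to revise.
They also show that merging with an ideal forecaster is much weaker than being successful.
In Sect.~\ref{subsec:lower} the distances $\|P\I_n-P\II_n\|$ are square-summable,
so merging is achieved by copying either forecaster.

\subsection{Combining forecasts}

Prediction with expert advice has been extended to long-term forecasts
through delayed feedback
\citep{Weinberger/Ordentlich:2002,Korotin/etal:2018},
and to forecasts that the experts can update \citep{Korotin/etal:2017}.
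There each forecast is scored against the outcomes.
For the log loss, finitely many experts, and a fixed horizon,
the regret is bounded by a constant.
Our criterion also takes into account how successive forecasts relate to each other.
Theorem~\ref{thm:lower} shows that this changes the answer already at horizon $2$.

Several obstacles to pooling are known in static settings.
Requiring a pool to commute with Bayesian updating
severely restricts its form \citep{Genest:1984},
and nontrivial linear pools of distinct calibrated forecasts are not calibrated
\citep{Dawid/etal:1995,Ranjan/Gneiting:2010}.
These are failures of exact identities.
They leave open that a rule which learns from the data
could make the total damage finite, as the Bayes mixture does at horizon $1$.
Theorems~\ref{thm:lower} and~\ref{thm:collapse} apply to all pooling rules.
Our Sceptic resembles a trader who influences a benchmark on which he bets;
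\citet{Duffie/Dworczak:2021} study such traders in a model with manipulation costs.

Two devices in our lower bounds come from other fields.
Resampling one summand of a sum is the standard exchangeable pair of \citet{Stein:1986}.
The count of disjoint events in Sect.~\ref{subsec:collapse}
follows a pattern familiar from probabilistic inductive inference \citep{Pitt:1989}.

\section{Conclusion}
\label{sec:conclusion}

Successful long-term forecasts are asymptotically unique,
but no rule can produce them from a list that is known to contain them.
For a finite list and any $\alpha>0$, or for a bounded horizon,
Sceptic's log capital can be held to $o(\sqrt N)$, and this is best possible.
In the remaining cases he can attain the full exponential rate.

Some questions remain open.
\begin{itemize}
\item
  Our bounds are asymptotic.
  For a bounded horizon, how does the minimax expected log capital after $N$ steps
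  depend on the horizon and on the number of forecasters?
\item
  For countably many forecasters, let the horizon at step $n$ be $m(n)\to\infty$.
  Which rates between $\sqrt N$ and $N$ arise?
\item
  Algorithm~\ref{alg:veto} uses exact likelihood ratios on $\Y^\infty$.
  Against finitary Sceptics, can the same rate be achieved
  by a rule that needs only finitely many of the forecasters' prices
  to price each ticket?
\end{itemize}

\end{document}
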